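# Linear Regression with Non-Gaussian Model Uncertainty: Hidden Convexity under Rotation Invariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum likelihood (ML) estimation of a deterministic vector in linear regression with a randomly perturbed model matrix. For a Gaussian perturbation, the estimate is known to be a (de)regularized least squares solution determined by a saddle point, and to be computable by convex programming. We prove that these properties extend to non-Gaussian perturbations. They hold when there are at least three observations, the additive noise is white Gaussian and independent of the perturbation, and the perturbation maps all unit vectors to one spherical law whose density is nonincreasing and log-concave in the squared radius. This includes uniform perturbations in a Frobenius or spectral norm ball. The nominal matrix is arbitrary and no norm bound is needed. For overdetermined systems, the result is sharp within the power exponential family.**

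**We then treat general rotation-invariant errors, under continuity, monotonicity and decay assumptions on their density. We give a condition which guarantees a saddle point and a unimodal profile likelihood for all data. For overdetermined systems with at least two unknowns, it is also necessary for this unimodality. It holds whenever the scaled perturbation and noise have a jointly rotation-invariant log-concave or Student law.**

***Index Terms*—Maximum likelihood estimation, Random model matrix, Hidden convexity, Log-concavity, Localization.**

## I. Introduction

A basic task in statistical signal processing is to recover a deterministic vector $\mathbf x$ from $\mathbf y=\mathbf G\mathbf x+\mathbf w$, where $\mathbf w$ is noise. Often $\mathbf G$ fluctuates randomly around a known matrix $\mathbf H$. The unknown vector then controls both the center and the spread of the observations, and maximum likelihood (ML) estimation becomes a nonconvex problem.

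The case of independent, identically distributed Gaussian fluctuations is well understood. Wiesel, Eldar and Beck [2] reduced it to a unimodal search over $\|\mathbf x\|^2$. Wiesel, Eldar and Yeredor [1, Theorem 1] showed that, for $\mathbf H$ of full column rank and $\mathbf x$ of bounded norm, the ML estimate (MLE) is a (de)regularized least squares (LS) solution. Its regularization parameter and squared norm form a saddle point of a function of two scalars. Guo, Jiang Zhu, Xing Jiang and Qu [3] strengthened this to an exact convex reformulation for $\mathbf H$ of any shape and rank. Structured Gaussian perturbations were studied by Beck and Eldar [4].

All of these results use the explicit Gaussian likelihood, and [1] leaves open whether its results can be adapted to other distributions. Bounded perturbations are a natural case, since they underlie robust LS [5], but their likelihood generally has no elementary form. For non-Gaussian uncertainty, Clancy and Becker [6] proposed maximizing an approximate likelihood. We know of no earlier hidden convexity theorem for the exact one.

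The main part of this paper provides such a theorem. We keep the independent white Gaussian noise, assume $N\ge3$ observations, and allow any rotation-invariant perturbation whose column density is nonincreasing and log-concave in the squared radius. We prove that the likelihood, raised to the power $-2/(N-2)$, is jointly convex in the squared residual and in $\|\mathbf x\|^2$. The proof rests on a variance inequality, which we obtain by the localization method of Kannan, Lovász and Simonovits [7]. The LS structure, a saddle point, a convex program and a bisection method then follow for the whole class. We also give a necessary tail condition, which settles the power exponential family for overdetermined systems.

In the second part, the noise may be non-Gaussian and dependent on the perturbation. For rotation-invariant errors satisfying basic regularity conditions, and overdetermined systems with at least two unknowns, we determine exactly when the search over $\|\mathbf x\|^2$ is unimodal for all data. Jointly invariant log-concave and Student laws satisfy the criterion in every dimension.

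Section II defines the model. Sections III and IV treat Gaussian and non-Gaussian noise, respectively, and Section V concludes. The longer proofs are in the appendices.

Vectors and matrices are in boldface. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\mathbf e_i$ for a coordinate vector, $(\cdot)^\dagger$ for the pseudoinverse, $\mathcal R(\cdot)$ for the range, $[a]_+=\max\{a,0\}$, and $\lambda=\lambda_{\min}(\mathbf H^T\mathbf H)\ge0$. The subscripts in $\ell_R$ and $\ell_t$ denote partial derivatives. *Unimodal* means quasiconcave, and a log-concave function may take the value zero.

## II. Problem formulation

We observe
$$\mathbf y=(\mathbf H+\mathbf W)\mathbf x+\mathbf w,\tag{1}$$
where $\mathbf H$ is a known $N\times K$ matrix of any rank and $(\mathbf W,\mathbf w)$ has a known law. We call the model *isotropic* if, for each $\mathbf x$, the error $\mathbf r=\mathbf W\mathbf x+\mathbf w$ has a density of the form $\ell(\|\mathbf r\|^2,\|\mathbf x\|^2)$. With $R(\mathbf x)=\|\mathbf y-\mathbf H\mathbf x\|^2$, the likelihood and its *profile* are
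$$L(\mathbf x)=\ell\big(R(\mathbf x),\|\mathbf x\|^2\big),\qquad \bar L(t)=\max_{\|\mathbf x\|^2=t}L(\mathbf x).\tag{2}$$

A (de)regularized LS solution is a solution of
$$(\mathbf H^T\mathbf H+\alpha\mathbf I)\mathbf x=\mathbf H^T\mathbf y.\tag{3}$$
As in [1], let
$$\mathcal A=\{\alpha\ge-\lambda:\ \mathbf H^T\mathbf y\in\mathcal R(\mathbf H^T\mathbf H+\alpha\mathbf I)\},\qquad c(\alpha)=\inf_{\mathbf x}\{R(\mathbf x)+\alpha\|\mathbf x\|^2\}.$$
The function $c$ is concave. For $\alpha$ in the interval $\mathcal A$, the infimum is attained exactly at the solutions of (3). We use the following trust region theorem [8]:

**(TR)** A vector $\mathbf x\ne\mathbf 0$ minimizes $R$ among all vectors of the same norm if and only if it solves (3) for some $\alpha\ge-\lambda$.

Isotropy is forced if the likelihood equations are to have the form (3).

*Proposition 1:* Let $N,K\ge2$. Suppose that $\mathbf W\mathbf x+\mathbf w$ has a continuously differentiable density $\pi(\mathbf r,\mathbf x)$ with $\nabla_{\mathbf r}\pi\ne\mathbf 0$ for $\mathbf r\ne\mathbf 0$. If, for all $\mathbf H$ and $\mathbf y$, each stationary point of the likelihood solves (3) for some real $\alpha$, then the model is isotropic.

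*Proof:* Fix nonzero $\mathbf r$ and $\mathbf x$, and take $\mathbf y=\mathbf H\mathbf x+\mathbf r$. Stationarity means $\mathbf H^T\nabla_{\mathbf r}\pi=\nabla_{\mathbf x}\pi$, and (3) means $\mathbf H^T\mathbf r=\alpha\mathbf x$. If $\mathbf r$ and $\nabla_{\mathbf r}\pi$ were linearly independent, we could choose $\mathbf H$ to satisfy the first equation and violate the second for every $\alpha$. Thus $\nabla_{\mathbf r}\pi$ is a nonzero multiple of $\mathbf r$. Any $\mathbf H$ satisfying the first equation now shows that $\nabla_{\mathbf x}\pi$ is a multiple of $\mathbf x$. Hence $\pi$ is constant on products of spheres. ■

Our main setting is the following isotropic model.

*Assumption 1:* We have $N\ge3$, and $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf W$. There is a nonincreasing log-concave function $h$ on $[0,\infty)$ such that, for every unit vector $\mathbf v$, the vector $\boldsymbol\xi=\mathbf W\mathbf v$ has density $h(\|\boldsymbol\xi\|^2)$.

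Any positive noise variance can be reduced to one by rescaling (1). The assumption covers the following perturbations.

1. *Radial densities.* Let $\mathbf W$ have density $\Omega(\|\mathbf W\|_F^2)$ with $\Omega$ nonincreasing and log-concave. If $K=1$, then $h=\Omega$. Otherwise $h(q)\propto\int_0^\infty\Omega(q+z)z^{N(K-1)/2-1}dz$, which is log-concave because marginals of log-concave functions are log-concave [9]. Examples are the Gaussian law, its truncation to a Frobenius ball, the uniform law on that ball, and densities proportional to $\exp(-\|\mathbf W\|_F^p)$ with $p\ge2$.

2. *The uniform law on $\|\mathbf W\|_2\le b$.* Given the first column $\boldsymbol\xi$, the remaining columns $\mathbf C$ range over $\mathbf C\mathbf C^T\preceq b^2\mathbf I-\boldsymbol\xi\boldsymbol\xi^T$. The volume of this set gives $h(q)\propto(b^2-q)^{(K-1)/2}$ on $[0,b^2)$.

3. *An $N\times K$ block of a Haar orthogonal matrix of order $M\ge N+2$.* Here $h(q)\propto(1-q)^{(M-N-2)/2}$ on $[0,1)$.

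## III. Maximum likelihood estimation in Gaussian noise

Under Assumption 1, define for $R,t\ge0$
$$\Phi(R,t)=\ell(R,t)^{-2/(N-2)},\qquad \psi(R,t)=\frac{\ell_t(R,t)}{\ell_R(R,t)}.\tag{4}$$
Both are well defined by Lemma 1 below.

*Theorem 1:* Under Assumption 1, the following hold for every $K$, $\mathbf H$ and $\mathbf y$.

(a) An MLE exists. There are $\alpha_{\rm ML}\in\mathcal A$ and $t_{\rm ML}\ge0$ such that the MLEs are exactly the solutions of
$$(\mathbf H^T\mathbf H+\alpha_{\rm ML}\mathbf I)\mathbf x=\mathbf H^T\mathbf y,\qquad\|\mathbf x\|^2=t_{\rm ML}.\tag{5}$$

(b) The function
$$f(\alpha,t)=\Phi\big([c(\alpha)-\alpha t]_+,\,t\big)$$
is quasiconcave in $\alpha\in\mathcal A$ and convex in $t\ge0$. For all such $\alpha$ and $t$,
$$f(\alpha,t_{\rm ML})\le f(\alpha_{\rm ML},t_{\rm ML})\le f(\alpha_{\rm ML},t).\tag{6}$$

(c) The program
$$\min_{\mathbf x,t}\ \Phi\big(R(\mathbf x)+\lambda(t-\|\mathbf x\|^2),\,t\big)\quad\text{s.t.}\quad\|\mathbf x\|^2\le t\tag{7}$$
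is convex and has value $(\max L)^{-2/(N-2)}$. Let $\mathbf u$ be a unit eigenvector of $\mathbf H^T\mathbf H$ for $\lambda$. If $(\mathbf x,t)$ solves (7), then one of the at most two points $\mathbf x+\tau\mathbf u$ of squared norm $t$ is an MLE.

When $\alpha_{\rm ML}>-\lambda$, the MLE is unique and equals $(\mathbf H^T\mathbf H+\alpha_{\rm ML}\mathbf I)^{-1}\mathbf H^T\mathbf y$. When $\alpha_{\rm ML}=-\lambda$, an eigenvector may have to be added to the pseudoinverse solution to reach the norm in (5).

The theorem is based on the following property of the error density, proved in Appendices A and B.

*Lemma 1:* Under Assumption 1, $\ell$ is positive and smooth on $[0,\infty)^2$, and $\ell_R<0$. The function $\Phi$ is jointly convex. At every point, its second derivative in the direction $(-\psi,1)$ is strictly positive.

*Proof of Theorem 1:* Fix $(R_0,t_0)$ and put $\psi_0=\psi(R_0,t_0)$. The gradient of $\Phi$ at this point is a positive multiple of $(1,\psi_0)$. Therefore, for $(R,t)\ne(R_0,t_0)$,
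$$R+\psi_0t\ge R_0+\psi_0t_0\quad\Longrightarrow\quad\ell(R,t)<\ell(R_0,t_0).\tag{8}$$
Indeed, along the segment from $(R_0,t_0)$ to $(R,t)$, the convex function $\Phi$ starts either with positive slope, or with zero slope and positive second derivative.

An MLE exists because $L$ is positive and continuous and $L(\mathbf x)\le\ell(0,\|\mathbf x\|^2)\to0$ as $\|\mathbf x\|\to\infty$. Moreover,
$$\nabla L=2\ell_R\big[(\mathbf H^T\mathbf H+\psi\mathbf I)\mathbf x-\mathbf H^T\mathbf y\big].\tag{9}$$
Take an MLE $\widehat{\mathbf x}$, and let $R_{\rm ML}$, $t_{\rm ML}$ and $\alpha_{\rm ML}$ be its values of $R$, $\|\mathbf x\|^2$ and $\psi$. By (9), it solves (5).

We claim that $\alpha_{\rm ML}\ge-\lambda$. If $\widehat{\mathbf x}\ne\mathbf 0$, it minimizes $R$ on its sphere and determines $\alpha$ in (3) uniquely, so the claim follows from (TR). If $\widehat{\mathbf x}=\mathbf 0$, then $\mathbf H^T\mathbf y=\mathbf 0$ and $L(\sqrt t\,\mathbf u)=\ell(\|\mathbf y\|^2+\lambda t,t)$. The derivative at $t=0$ is $\ell_R\,(\lambda+\alpha_{\rm ML})$. It must be nonpositive, which again gives the claim.

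Thus $\alpha_{\rm ML}\in\mathcal A$, and every $\mathbf x$ satisfies
$$R(\mathbf x)+\alpha_{\rm ML}\|\mathbf x\|^2\ge R_{\rm ML}+\alpha_{\rm ML}t_{\rm ML}=c(\alpha_{\rm ML}).\tag{10}$$
By (8), $\mathbf x$ is an MLE exactly when $(R(\mathbf x),\|\mathbf x\|^2)=(R_{\rm ML},t_{\rm ML})$. This means equality in (10) together with $\|\mathbf x\|^2=t_{\rm ML}$, which proves (a).

The function $f$ is convex in $t$ because $\Phi$ is convex and increasing in its first argument. It is quasiconcave in $\alpha$ because it is a nondecreasing function of $c(\alpha)-\alpha t$. The left inequality in (6) follows from $c(\alpha)-\alpha t_{\rm ML}\le R_{\rm ML}$, with equality at $\alpha_{\rm ML}$. The right one follows from (8), since $[c(\alpha_{\rm ML})-\alpha_{\rm ML}t]_++\alpha_{\rm ML}t\ge c(\alpha_{\rm ML})$. This proves (b).

Finally, $R(\mathbf x)-\lambda\|\mathbf x\|^2$ is convex, so (7) is a convex program. On $t=\|\mathbf x\|^2$, its objective is $L(\mathbf x)^{-2/(N-2)}$. For any feasible $(\mathbf x,t)$, the equation $\|\mathbf x+\tau\mathbf u\|^2=t$ has a nonnegative root and a nonpositive root. The function $R(\mathbf x+\tau\mathbf u)-\lambda\|\mathbf x+\tau\mathbf u\|^2$ is affine in $\tau$, so at one of these roots it is no larger than at $\tau=0$. Moving to that root does not increase the objective, which proves (c). ■

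The last argument also shows that $\bar L(t)^{-2/(N-2)}$ is the minimum of (7) at fixed $t$. It is therefore convex, and the profile is unimodal.

### A. Bisection - numerical method

For $\alpha>-\lambda$, let $\mathbf x_\alpha$ solve (3), and put $R_\alpha=R(\mathbf x_\alpha)$ and $t_\alpha=\|\mathbf x_\alpha\|^2$.

*Theorem 2:* Under Assumption 1, a stationary point $\mathbf x$ of $L$ is an MLE if and only if $\psi(R(\mathbf x),\|\mathbf x\|^2)\ge-\lambda$. Moreover, for every $\alpha>-\lambda$,
$$\operatorname{sign}\big(\alpha-\psi(R_\alpha,t_\alpha)\big)=\operatorname{sign}(\alpha-\alpha_{\rm ML}).\tag{11}$$

*Proof:* Necessity was shown above. Conversely, by (9), a stationary point with value $\psi_0\ge-\lambda$ minimizes $R(\mathbf x)+\psi_0\|\mathbf x\|^2$. By (8), it is an MLE.

Equation (11) is immediate if $(R_\alpha,t_\alpha)=(R_{\rm ML},t_{\rm ML})$. Otherwise put $\delta_R=R_{\rm ML}-R_\alpha$ and $\delta_t=t_{\rm ML}-t_\alpha$. Then
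$$\delta_R+\alpha\delta_t>0,\qquad\delta_R+\alpha_{\rm ML}\delta_t\le0,\qquad\delta_R+\psi(R_\alpha,t_\alpha)\delta_t<0.$$
These follow, respectively, from the uniqueness of the minimizer $\mathbf x_\alpha$, from (10), and from (8) at $(R_\alpha,t_\alpha)$. Subtracting shows that both sides of (11) equal $\operatorname{sign}\delta_t$. ■

A single bisection therefore finds $\alpha_{\rm ML}$ to accuracy $\epsilon$. If $B>0$ and $\alpha_{\rm ML}\le-\lambda+B$, it takes $\lceil\log_2(B/\epsilon)\rceil$ steps, and such a $B$ can be found by doubling. After an eigendecomposition of $\mathbf H^T\mathbf H$, each step needs $O(K)$ operations and one evaluation of $\psi$. By (17) below, that evaluation involves only two-dimensional integrals, for all $N$ and $K$. Program (7) also covers the boundary case $\alpha_{\rm ML}=-\lambda$.

### B. Heavier tails

Rotation invariance alone does not suffice. Assumption 1 requires the log-density to be concave in the squared radius. We now show that the corresponding property of the log-moment generating function is necessary.

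*Proposition 2:* Let $N>K$, and let $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent of $\mathbf W$. Suppose that, for all unit $\mathbf v$, the vector $\mathbf W\mathbf v$ has the law of one spherically symmetric vector $\boldsymbol\xi$ with $0<\sigma_h^2=E\xi_1^2<\infty$. If $\bar L$ is unimodal for every $\mathbf y$ and every $\mathbf H$ of full column rank, then
$$\Lambda(z)=\log E\exp(\sqrt z\,\xi_1)$$
is finite and concave on $[0,\infty)$.

*Proof:* For $k,R_0>0$, take $\mathbf H=\sqrt{2kR_0}\,[\mathbf I\ \mathbf 0]^T$ and $\mathbf y=\sqrt{R_0}\,\mathbf e_N$. Then $\bar L(t)=\ell(R_0+2kR_0t,t)$. Hence the following function is unimodal:
$$J(z)=\frac{\bar L(z/R_0)}{\bar L(0)}=e^{-kz}\,E\exp\Big(\sqrt{z+2kz^2/R_0}\;\xi_1-\frac{z\|\boldsymbol\xi\|^2}{2R_0}\Big).\tag{12}$$
The standard Gaussian density $\varphi$ has a bounded, uniformly continuous Hessian. Taylor's formula therefore gives, uniformly in $\mathbf r$,
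$$E\varphi(\mathbf r-\sqrt t\,\boldsymbol\xi)=\varphi(\mathbf r)\big[1+\tfrac12t\sigma_h^2(\|\mathbf r\|^2-N)\big]+o(t).$$
Thus $J'(0)=-k+\sigma_h^2(1-N/R_0)/2$. This is negative for $k=\sigma_h^2/2$, and unimodality then forces $J\le1$. Letting $R_0\to\infty$ and applying Fatou's lemma gives $\Lambda(z)\le\sigma_h^2z/2$.

Dominated convergence now applies to (12) for every $k>0$. Pointwise limits preserve unimodality, so $\Lambda(z)-kz$ is unimodal. Since $\Lambda$ is strictly increasing, we may take $k$ to be the slope of any of its chords. It follows that $\Lambda$ lies above that chord. ■

*Corollary 1:* Let $N\ge3$ and $N>K$. Let $\mathbf W$ have density proportional to $\exp(-\|\mathbf W\|_F^p)$, $p>0$, and be independent of $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$. The profile is unimodal for all $\mathbf H$ and $\mathbf y$ if and only if $p\ge2$.

*Proof:* For $p\ge2$, Assumption 1 holds. For $p<2$, the function $\exp(-q^{p/2})$ is completely monotone. By Bernstein's theorem, $\mathbf W$ is then a Gaussian scale mixture with a nonconstant random variance $S$. So $\Lambda(z)=\log Ee^{zS/2}$ is either infinite somewhere or strictly convex, and Proposition 2 applies. ■

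### C. Comparison to the Gaussian model

For $h(q)\propto e^{-q/(2\sigma_h^2)}$, we have
$$\psi(R,t)=\sigma_h^2\Big(N-\frac{R}{\sigma_h^2t+1}\Big).$$
Wherever $c(\alpha)\ge\alpha t$, the function $(N-2)\log f$ is the saddle function of [1, Theorem 1] up to an additive constant. The first part of Theorem 2 becomes the optimality test of [1, Theorem 2]. A convex program and a single bisection for this Gaussian case, without rank or norm restrictions, are due to [3].

The use of $t=\|\mathbf x\|^2$ and trust region duality comes from [1], [2]. The new ingredient is Lemma 1, which makes these tools applicable to every law in Assumption 1.

## IV. Estimation in non-Gaussian noise

We now drop Assumption 1 and allow $\mathbf W$ and $\mathbf w$ to be dependent.

*Assumption 2:* The model is isotropic, $\ell$ is continuous on $[0,\infty)^2$ and nonincreasing in $R$, and $\ell(0,t)\to0$ as $t\to\infty$.

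Given $(R_1,t_1)$ and $(R_2,t_2)$ with $t_1<t_2$, define the *arc* joining them as follows.

- If $R_1\le R_2$, it is the straight segment in the coordinates $(R,t)$.
- If $R_1>R_2$, it is the straight segment in the coordinates $(\sqrt R,\sqrt t)$.

The *arc condition* is that the minimum of $\ell$ on every arc is attained at an endpoint.

The two kinds of arcs correspond to two lower bounds on the residual. For $\eta\ge0$, let $d(\eta)=\min_{\mathbf x}\{\|\mathbf y-\mathbf H\mathbf x\|+\eta\|\mathbf x\|\}$, an objective of the type used in robust LS [5]. For $\eta\in\mathcal E=[-\lambda,\|\mathbf H\|_2]$, put
$$m(\eta,t)=\begin{cases}[c(\eta)-\eta t]_+,&\eta\le0,\\[2pt] [d(\eta)-\eta\sqrt t]_+^2,&\eta\ge0,\end{cases}\qquad \widetilde f(\eta,t)=-\ell\big(m(\eta,t),t\big).\tag{13}$$
The two expressions agree at $\eta=0$, and we set $[-\infty]_+=0$.

*Theorem 3:* Under Assumption 2, the following hold.

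(a) For all $\mathbf H$ and $\mathbf y$, there is an MLE which is zero or solves (3) with $\alpha\in\mathcal A$.

(b) If the arc condition holds, then $\bar L$ is unimodal for all $\mathbf H$ and $\mathbf y$. The function $\widetilde f$ is quasiconcave in $\eta\in\mathcal E$ and quasiconvex in $t\ge0$. For every MLE $\widehat{\mathbf x}$, it has a saddle point of the form $(\eta_*,\|\widehat{\mathbf x}\|^2)$.

(c) Conversely, let $N>K\ge2$. If $\bar L$ is unimodal for every $\mathbf y$ and every $\mathbf H$ of full column rank, then the arc condition holds.

*Proof:* See Appendix C. ■

The next theorem verifies the criterion for a second family of laws.

*Theorem 4:* Let $N,K\ge1$ and $\sigma,\sigma_h>0$. Suppose that the law of $\mathbf Z=[\mathbf W/\sigma_h\ \ \mathbf w/\sigma]$ is invariant under left and right multiplication by orthogonal matrices. Suppose also that it has a bounded density $\pi$ for which $\pi^{-1/(N(K+1))}$ is convex, with the value $+\infty$ allowed. Then Assumption 2 and the arc condition hold.

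This covers every invariant log-concave density. It also covers the spherical Student law on $\mathbf Z$ with any positive number of degrees of freedom, including the Cauchy law.

*Proof:* Let $\boldsymbol\varepsilon$ be the first column of $\mathbf Z$ and let $s=\sqrt{\sigma_h^2t+\sigma^2}$. When $\|\mathbf x\|^2=t$, the error has the law of $s\boldsymbol\varepsilon$.

By Borell's theorem [10], if a density on $\mathbb R^D$ has a convex $(-1/D)$th power, then each $N$-dimensional marginal has a density with a convex $(-1/N)$th power. By spherical symmetry, $\boldsymbol\varepsilon$ thus has density $G(\|\boldsymbol\varepsilon\|)^{-N}$, where $G$ is positive, convex and nondecreasing, and is finite exactly on some interval $[0,b)$.

This density is continuous in the open ball of radius $b$. If $b<\infty$, right invariance gives $\|\mathbf Z\|_2\le b$ almost surely. The volume calculation in Example 2 then bounds the density by a constant times $(b^2-\|\boldsymbol\varepsilon\|^2)^{K/2}$, so it is continuous everywhere. With $\rho=\sqrt R$, we have
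$$\ell(R,t)^{-1/N}=s\,G(\rho/s),\tag{14}$$
and Assumption 2 follows.

The right side of (14) is the perspective of $G$. It is jointly convex in $(\rho,s)$ and nondecreasing in $\rho$. Parametrize an arc by $s$. If $\rho$ is convex in $s$, then (14) is convex along the arc and is largest at an endpoint.

On a decreasing arc, $\rho=A-B\sqrt{s^2-\sigma^2}$ with $B>0$, which is convex. On any other arc, $\rho=\sqrt{A+Bs^2}$ with $B\ge0$, which is convex if $A\ge0$. If $A<0$, then $\rho/s$ increases with $s$, so (14) is nondecreasing along the arc. In every case the arc condition holds. ■

### A. Comparison to the Gaussian model

The model of [1] satisfies Theorem 4 for all $N$ and $K$, including $N\le2$. In the other models of that theorem, $\mathbf W$ and $\mathbf w$ are generally dependent, and this dependence matters. Let $N>K$. A Student perturbation of finite variance in independent Gaussian noise has a non-unimodal profile for some data, by Proposition 2. If the perturbation and noise instead share the same random scale, Theorem 4 gives a unimodal profile for all data.

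## V. Conclusions

We have extended the saddle point description of the MLE to two families of non-Gaussian, rotation-invariant uncertainty. Under Assumption 1, the exact ML problem is equivalent to a convex program, and its regularization parameter can be found by one bisection. Under Assumption 2, with $N>K\ge2$, the arc condition describes exactly the laws whose profile is always unimodal.

We have not determined whether the perturbations in Assumption 1 give a unimodal profile when $N\le2$, or whether the tail condition of Proposition 2 is sufficient. Perturbations with independent non-Gaussian entries are generally not isotropic and are not covered by our theorems.

## Appendix A: Proof of Lemma 1

We differentiate twice and reduce the claim to a variance inequality. This is a standard strategy for concavity results; see [11] for another use with rotation-invariant measures. The inequality needed here is proved in Appendix B.

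*Lemma 2:* Let $N\ge3$. Let $\boldsymbol\zeta\in\mathbb R^N$ have a finite fourth moment and density $F(\|\boldsymbol\zeta\|^2,\zeta_1)$, where $F$ is log-concave on $\mathbb R^2$. With $\theta=E\zeta_2^2$,
$$\operatorname{Var}\|\boldsymbol\zeta\|^2\le4\theta\,E\|\boldsymbol\zeta\|^2-2(N-2)\theta^2.\tag{15}$$

Put $q=\|\boldsymbol\xi\|^2$ and $a=\sqrt{Rt}$. Convolution with the noise gives
$$\ell(R,t)=(2\pi)^{-N/2}\int h(q)e^{\Theta}d\boldsymbol\xi,\qquad\Theta=-\frac R2+a\xi_1-\frac{tq}2.\tag{16}$$
Since $h$ is log-concave and tends to zero, $h(q)\le Ce^{-\epsilon q}$ for some $C,\epsilon>0$. By symmetry, $e^{a\xi_1}$ may be replaced by $\cosh(a\xi_1)$, which is an entire function of $Rt$. Hence $\ell$ is positive and smooth up to the boundary of the quadrant, and we may differentiate under the integral.

In the rest of this appendix, $E$ refers to the probability density proportional to $h(q)e^\Theta$. Let $\theta=E\xi_2^2=E(q-\xi_1^2)/(N-1)$. It is positive and continuous on the closed quadrant.

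The integral (16) is unchanged when $\xi_1$ is replaced by $\xi_1\cos\phi+\xi_2\sin\phi$. Differentiating twice at $\phi=0$ gives the usual Ward identity $E\xi_1=a\theta$. It follows that
$$\frac{\ell_R}{\ell}=-\frac{1-t\theta}2,\qquad\frac{\ell_t}{\ell}=-\frac{Eq-R\theta}2.\tag{17}$$

For $t>0$, condition on all coordinates except $\xi_2$. The conditional law is $\mathcal N(0,1/t)$ reweighted by a nonincreasing, nonconstant function of $\xi_2^2$. Such a weight has strictly negative covariance with $\xi_2^2$, so the conditional second moment is below $1/t$. Thus $t\theta<1$, which also holds at $t=0$. This proves $\ell_R<0$.

Now move along a line with $dR/dt=\kappa$ in the open quadrant, and let primes denote derivatives in $t$ along it. Put $b=a'$ and $Q=\|\boldsymbol\xi-b\mathbf e_1\|^2$. From $(a^2)''=2\kappa$, we get $aa''=\kappa-b^2$. Also,
$$\Theta'=\tfrac12(b^2-\kappa-Q),\qquad\Theta''=a''\xi_1.$$
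Write $\delta=(\log\ell)'=\frac12(b^2-\kappa-EQ)$. Then
$$\begin{aligned}(\log\ell)''&=E\Theta''+\operatorname{Var}\Theta'\\&=\theta(\kappa-b^2)+\tfrac14\operatorname{Var}Q\\&=-2\theta\delta-\theta EQ+\tfrac14\operatorname{Var}Q.\end{aligned}\tag{18}$$

Let $\boldsymbol\zeta=\boldsymbol\xi-b\mathbf e_1$. Both $q=\|\boldsymbol\zeta\|^2+2b\zeta_1+b^2$ and $\xi_1=\zeta_1+b$ are affine in $(\|\boldsymbol\zeta\|^2,\zeta_1)$. Extending $h$ by zero to negative arguments, we see that Lemma 2 applies to $\boldsymbol\zeta$. With $\nu=(N-2)/2$, (18) gives $(\log\ell)''\le-2\theta\delta-\nu\theta^2$. Since $\Phi=\ell^{-1/\nu}$,
$$\frac{\Phi''}{\Phi}=\frac{\delta^2}{\nu^2}-\frac{(\log\ell)''}{\nu}\ge\Big(\frac\delta\nu+\theta\Big)^2.\tag{19}$$

By continuity, (19) holds on the closed quadrant. The Hessian of $\Phi$ is nonnegative in every direction $(\kappa,1)$, and hence in all directions. For $\kappa=-\psi$ we have $\delta=0$, and the right side of (19) is $\theta^2>0$. ■

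## Appendix B: Proof of Lemma 2

### A. Reduction to segments

We use the following localization theorem.

*Lemma 3 ([7, Theorem 2.7]):* Let $f_1,\dots,f_4$ be continuous nonnegative functions on $\mathbb R^2$. Suppose that
$$\int f_1\,d\omega\int f_2\,d\omega\le\int f_3\,d\omega\int f_4\,d\omega\tag{20}$$
whenever $\omega$ is a measure on a bounded segment with density $e^{\gamma s}$ in the arclength $s$, where $\gamma\in\mathbb R$. Then (20) holds whenever $\omega$ has a compactly supported log-concave density on $\mathbb R^2$.

Put $Q=\|\boldsymbol\zeta\|^2$, $U=\zeta_1$ and $D=Q-U^2$. Integrating over the direction of $(\zeta_2,\dots,\zeta_N)$ shows that $(Q,U)$ has density proportional to $F(Q,U)D^{(N-3)/2}$ on $D>0$. Also $\theta=ED/(N-1)$.

By truncation, we may assume that $F$ has compact support. We prove the inequality for this planar density with $N$ replaced by any real $n>3$. The case $N=3$ follows by dominated convergence as $n\downarrow3$.

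Set $\beta=(n-3)/2$, $\nu=(n-2)/2$ and $\theta=ED/(n-1)$. The claim is
$$\operatorname{Var}Q\le4\theta EQ-4\nu\theta^2.\tag{21}$$
It can be written in the factored form
$$EQ^2\le\big(EQ+(2+\sqrt{2n})\theta\big)\big(EQ+(2-\sqrt{2n})\theta\big).$$
This is (20) for the measure with density $F$ and the functions
$$f_1=Q^2[D]_+^\beta,\qquad f_2=[D]_+^\beta,\qquad f_{3,4}=\Big(Q+\frac{2\pm\sqrt{2n}}{n-1}D\Big)[D]_+^\beta.$$
They are continuous. They are nonnegative because $Q\ge D$ and $\sqrt{2n}-2\le n-1$.

By Lemma 3, it suffices to prove (21) for a probability density proportional to $e^{\gamma s}[D]_+^\beta$ on a segment that meets $D>0$. From now on, $E$ and $\theta$ refer to this law.

We also use a classical crossing argument [12]. Let $\pi_1$ and $\pi_2$ be densities on an open interval with equal means. Suppose that $\pi_2>0$, that $\pi_1$ has bounded support, and that $\pi_1/\pi_2$ is log-concave. Then
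$$\operatorname{Var}\pi_1\le\operatorname{Var}\pi_2.\tag{22}$$
Indeed, unless the laws coincide, $\{\pi_1>\pi_2\}$ is an interval with endpoints $v_1,v_2$. Integrating $(v-v_1)(v-v_2)(\pi_1-\pi_2)\le0$ gives (22).

### B. Segments on which $U$ is constant

Compare $D$, by (22), with the gamma law of shape $\beta+1=(n-1)/2$ and the same mean. This gives
$$\operatorname{Var}Q=\operatorname{Var}D\le2(n-1)\theta^2.$$
Since $EQ\ge(n-1)\theta$, the right side of (21) is at least $2n\theta^2$. So (21) holds.

### C. All other segments

On the line containing the segment, $D=\varrho^2-(U-u_0)^2$ for some $u_0$ and some $\varrho>0$. Inequality (21) is invariant under $(Q,U)\mapsto(Q/\varrho^2,U/\varrho)$, so we take $\varrho=1$. With $v=U-u_0$,
$$D=1-v^2,\qquad Q=1+u_0^2+2u_0v.$$
Let $\mu=Ev$ and $V=\operatorname{Var}v$, so that
$$\theta=\frac{1-\mu^2-V}{n-1}\in\Big(0,\frac1{n-1}\Big].\tag{23}$$
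Then (21) reads
$$(\theta-V)u_0^2+2\theta\mu u_0+\theta(1-\nu\theta)\ge0.$$
As $1-\nu\theta>0$, this holds for every $u_0$ provided that
$$\mu^2\le\Big(1-\frac V\theta\Big)(1-\nu\theta)=\Big(n-\frac{1-\mu^2}\theta\Big)(1-\nu\theta).\tag{24}$$

Consider the densities
$$\pi_\gamma(v)\propto e^{\gamma v}(1-v^2)^\beta,\qquad-1<v<1.$$
Their means cover $(-1,1)$, so we can choose $\gamma$ to give the mean $\mu$. By (22), $0\le V\le\operatorname{Var}\pi_\gamma$.

For fixed $\mu$, the last expression in (24) is concave in $\theta$, and hence in $V$. It suffices to check the two extreme values of $V$. At $V=0$, the expression equals $1-\nu(1-\mu^2)/(n-1)\ge\mu^2$. It remains to prove (24) for $\pi_\gamma$ itself.

### D. The extremal densities

The mean of $\pi_\gamma$ is a ratio of modified Bessel functions. We use the Riccati comparison method that is standard for such ratios [13].

At $\gamma=0$ we have $\mu=0$ and $V=\theta=1/n$, so (24) holds. By symmetry, take $\gamma>0$. Integrating the derivative of $e^{\gamma v}(1-v^2)^{\beta+1}$ over $(-1,1)$ gives $\mu=\gamma\theta$. Also $d\mu/d\gamma=V$. Therefore
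$$\gamma\frac{d\theta}{d\gamma}=V-\theta,\qquad\gamma\frac{d\mu^2}{d\gamma}=\frac{2\mu^2V}\theta.\tag{25}$$
Since $n\theta<2$, inequality (24) is equivalent to $\Delta\ge0$, where
$$\Delta=\mu^2-P(\theta),\qquad P(\theta)=(1-n\theta)\Big(1+\frac{2\theta}{2-n\theta}\Big).$$
By (23), $V=V_0-\Delta$ with $V_0=n\theta^2/(2-n\theta)$. Direct calculation gives
$$\theta-V_0=\frac{2\theta(1-n\theta)}{2-n\theta},\qquad nP+(1-n\theta)P'=\frac{4(1-n\theta)^2}{(2-n\theta)^2}.$$
Put $k(\gamma)=2(V-P)/\theta+P'$. Then (25) yields
$$\begin{aligned}\gamma\frac{d\Delta}{d\gamma}&=\frac{2PV_0}\theta+(\theta-V_0)P'+k\Delta\\&=\frac{8\theta(1-n\theta)^2}{(2-n\theta)^3}+k\Delta\ \ge\ k\Delta.\end{aligned}\tag{26}$$

The function $k$ is continuous for $\gamma>0$. As $\gamma\downarrow0$, both $\theta$ and $V$ tend to $1/n$. Hence $\Delta\to0$ and $k\to2-(n+2)=-n$.

Suppose that $\Delta(\gamma_1)<0$. By (26), the function $\Delta(\gamma)\exp\big(-\int_{\gamma_1}^\gamma k(s)\,ds/s\big)$ is nondecreasing, so $\Delta<0$ on $(0,\gamma_1]$. Near zero, $k$ is negative as well, and (26) makes $\Delta$ strictly increasing there. Together with $\Delta(0+)=0$, this contradicts $\Delta<0$. Thus $\Delta\ge0$, which completes the proof. ■

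## Appendix C: Proof of Theorem 3

Let $g(t)=\min_{\|\mathbf x\|^2=t}R(\mathbf x)$, so that $\bar L(t)=\ell(g(t),t)$.

### A. Proof of (a)

The likelihood is continuous, nonnegative and vanishes at infinity, so it has a maximizer. Replace it by a minimizer of $R$ of the same norm. If that norm is positive, apply (TR).

### B. Proof of (b)

We first show that
$$g(t)=\max_{\eta\in\mathcal E}m(\eta,t).\tag{27}$$
The definitions of $c$ and $d$ give $m\le g$. At $t=0$, equality holds for $\eta=\|\mathbf H\|_2$, because then $d(\eta)=\|\mathbf y\|$.

For $t>0$, take a minimizer $\mathbf x$ on the sphere and its multiplier $\alpha$ from (TR). If $\alpha\le0$, equality holds at $\eta=\alpha$. If $\alpha>0$, the residual $\mathbf r=\mathbf y-\mathbf H\mathbf x$ satisfies $\mathbf H^T\mathbf r=\alpha\mathbf x\ne\mathbf 0$. Put $\eta=\|\mathbf H^T\mathbf r\|/\|\mathbf r\|\in\mathcal E$. The gradient of the convex function defining $d(\eta)$ vanishes at $\mathbf x$, so equality holds again. This proves (27).

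Next, fix $\eta$. If $\eta\le0$, then $m$ is convex and nondecreasing in $t$. If $\eta\ge0$, then $\sqrt m$ is convex and nonincreasing in $\sqrt t$. In either case, the graph of $m$ between any two of its points lies on or below the arc joining them. The arc condition and monotonicity in $R$ therefore make $\widetilde f$ quasiconvex in $t$. By (27), $-\bar L=\max_\eta\widetilde f$ is quasiconvex too.

Now fix $t$. On each side of $\eta=0$, the function $m$ is a nondecreasing function of a concave function of $\eta$. Let $t_0=\|\mathbf H^\dagger\mathbf y\|^2$. Evaluating at $\mathbf H^\dagger\mathbf y$ gives
$$c(\eta)-\eta t\le c(0)+\eta(t_0-t),\qquad d(\eta)-\eta\sqrt t\le d(0)+\eta(\sqrt{t_0}-\sqrt t).$$
If $t\le t_0$, the first inequality and concavity show that $m$ is nondecreasing on $\eta\le0$. If $t\ge t_0$, the second shows that it is nonincreasing on $\eta\ge0$. In both cases $m$ is quasiconcave on all of $\mathcal E$, and so is $\widetilde f$.

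The functions $c$ and $d$ are concave and upper semicontinuous. They are thus continuous on their parts of $\mathcal E$, allowing $c(-\lambda)=-\infty$, and so $\widetilde f$ is continuous. Sion's theorem [14] allows the supremum and infimum of a continuous quasiconcave-quasiconvex function on two convex sets to be interchanged when one set is compact. Hence
$$\max_{\eta\in\mathcal E}\inf_{t\ge0}\widetilde f=\inf_{t\ge0}\max_{\eta\in\mathcal E}\widetilde f=-\max L.$$
The outer maximum is attained at some $\eta_*$ by upper semicontinuity. The outer infimum is attained at $\|\widehat{\mathbf x}\|^2$. These two values form a saddle point.

### C. Proof of (c)

We realize arcs as parts of graphs of $g$. Unimodality of $\ell(g(t),t)$ then gives the arc condition.

A decreasing arc has the form $\sqrt R=A-B\sqrt t$ with $A,B>0$. The data $\mathbf H=B[\mathbf I\ \mathbf 0]^T$ and $\mathbf y=A\mathbf e_1$ give $g(t)=(A-B\sqrt t)^2$, as required.

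Consider next the arc $R=R_1+\kappa(t-t_1)$, $t_1\le t\le t_2$, with $\kappa,R_1>0$. Choose $M>\sqrt\kappa$ so large that $\kappa^2t_1/M^2\le R_1$. Take
$$\mathbf H=\begin{bmatrix}\operatorname{diag}(M,\sqrt\kappa,\dots,\sqrt\kappa)\\\mathbf 0\end{bmatrix},\qquad\mathbf y=\frac{(M^2-\kappa)\sqrt{t_1}}M\,\mathbf e_1+\sqrt{R_1-\frac{\kappa^2t_1}{M^2}}\;\mathbf e_N.$$
For $\|\mathbf x\|^2=t$, expanding gives
$$R(\mathbf x)=(M^2-\kappa)(x_1-\sqrt{t_1})^2+R_1+\kappa(t-t_1).$$
Since $K\ge2$, the choice $x_1=\sqrt{t_1}$ is feasible for every $t\ge t_1$. Thus the graph of $g$ contains the arc. Arcs with $\kappa=0$ or $R_1=0$ are limits of these and are covered by the continuity of $\ell$. ■
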